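# Oscillation of Best Discrete Linear $L_p$ Approximations near $p=1$

Claude

*Autonomous unpublished manuscript*

The best $L_p$ solution of $m$ linear equations in $n$ unknowns converges as $p\to1$. We determine how much it can oscillate on the way. For $1<p\le 1+1/\ln m$, the residual vector makes $O(\delta^{-2}\ln m)$ jumps of relative $L_1$ size $\delta$, whatever the data. For $n\ge2$ and $m\ge16n$, its largest possible relative $s$-variation has the exact order $(\ln m)^{1/s}$ if $s\ge2$. The exponent 2 cannot be lowered: for every $1\le s<2$ and $m=16n$, the largest $s$-variation is exponential in $m$. No such bound on the number of jumps holds for $p\to\infty$.

## 1. INTRODUCTION

Let $A$ be an $m\times n$ matrix of rank $n$, with $m>n$ and $m\ge3$, and let $y\in\mathbb R^m$ lie outside the range of $A$. For $1<p<\infty$ we write $x(p)$ for the minimizer of $\|Ax-y\|_p$, and put
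$$r(p)=Ax(p)-y,\qquad w=\min_x\|Ax-y\|_1,\qquad L=\ln m .$$
We work on the interval $J=(1,1+1/L]$, where the $L_p$ and $L_1$ norms differ at most by the factor $e$. For $1\le s<\infty$ let
$$V_s(A,y)=\frac1w\,\sup\Big(\sum_{i=1}^K\|r(p_i)-r(p_{i-1})\|_1^s\Big)^{1/s},\tag{1.1}$$
where the supremum is over all finite sequences $p_0<\dots<p_K$ in $J$. Thus $V_1$ is the relative length of the path $r(p)$. The supremum of (1.1) over all data of the given size is denoted by $V_s(m,n)$.

Fischer [5] proved that $x(p)$ converges as $p\to1$, by applying to the dual problem the theorem of Descloux [3] for $p\to\infty$. A related result in a measure-theoretic setting is due to Landers and Rogge [7]. Egger and Taylor [4] obtained the rate $O(p-1)$, with a constant that depends on the data. We know of no earlier estimates of $V_s(m,n)$. For other solution paths, examples with exponentially many linear pieces are given in [6, 9]; these results count pieces and do not measure their size. Tikhonov paths of infinite length were constructed by Torralba [11] and by Bolte and Pauwels [2], using convex functions that are not polyhedral.

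Here we show that Fischer's theorem has a form which is uniform in the data, and we find the limits of this improvement. For $n\ge2$ and $m\ge16n$ we prove
$$cL^{1/s}\le V_s(m,n)\le CL^{1/s}\qquad(s\ge2),\tag{1.2}$$
$$c\sqrt L\,N^{1/s-1/2}\le V_s(m,n)\le C\sqrt L\,(M\ln M)^{1/s-1/2}\qquad(1\le s\le2),\tag{1.3}$$
where
$$N=\Big(2\Big\lfloor\frac m{16n}\Big\rfloor\Big)^{\lfloor(n+2)/4\rfloor},\qquad M=2\binom{2m+1}{\lfloor (n+1)/2\rfloor}.\tag{1.4}$$
Both $\ln N$ and $\ln M$ are of order $n\ln(m/n)$. For $m=16n$ the growth therefore changes from logarithmic to exponential as soon as $s$ falls below 2. The role of the exponent 2 recalls Lépingle's inequality for martingales [8], but here the critical exponent itself is admissible.

The lower bounds are the main result. They come from a wedge whose two sides advance at unequal rates, so that its apex moves in a zigzag, in the spirit of [2, 11]. The difficulty is to produce exponentially many advances of comparable size from few equations. This is done in the Appendix by a nesting of scales which adapts an idea used by Allamigeon, Benchimol, Gaubert, and Joswig [1] for the central path.

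Throughout, $c$ and $C$ are positive absolute constants which may change from line to line, a prime denotes transposition, and $0\ln^k0=0$. We put
$$F_p(r)=\sum_j|r_j|^p,\qquad H(r)=\sum_j|r_j|\ln|r_j|.$$
Since (1.1) does not change when $y$ is scaled, we assume $w=1$ until the end of Section 3. We shall need

**LEMMA 1.1.** *For $p\in J$ and $r=r(p)$,*

(i) $\|r\|_\infty\le1$ *and* $\|r\|_1\le m^{p-1}\le e$;

(ii) $\sum_j|r_j|\,\big|\ln|r_j|\big|\le7L$ *and* $\sum_j|r_j|\ln^2|r_j|\le13L^2$.

*Proof.* Comparison with an $L_1$ solution gives $\|r\|_p\le1$, and (i) follows by Hölder's inequality. For $k=1,2$ the function $\sigma|\ln\sigma|^k$ increases on $[0,m^{-2}]$. Treating the components with $|r_j|\le m^{-2}$ separately, we find that $\sum_j|r_j|\,\big|\ln|r_j|\big|^k\le(e+1/m)(2L)^k$. This gives (ii). ∎

## 2. QUADRATIC VARIATION

We first estimate the loss caused by using the solution for one exponent in the problem for another.

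**LEMMA 2.1.** *For $p,\tilde p\in J$,*
$$F_p(r(\tilde p))-F_p(r(p))\ge\frac{p-1}{30}\,\|r(\tilde p)-r(p)\|_1^2 .$$

*Proof.* Write $r=r(p)$, $\tilde r=r(\tilde p)$, $t=p-1<1$, and $v_j=\max(|r_j|,|\tilde r_j|)$. Indices with $v_j=0$ may be omitted. The function $|\sigma|^p$ has an absolutely continuous first derivative, and its second derivative is at least $tv_j^{t-1}$ for $0<|\sigma|\le v_j$. By optimality, $\nabla F_p(r)'(\tilde r-r)\ge0$. Taylor's formula and the Cauchy–Schwarz inequality therefore yield
$$F_p(\tilde r)-F_p(r)\ge\frac t2\sum_j v_j^{t-1}(\tilde r_j-r_j)^2\ge\frac{t\,\|\tilde r-r\|_1^2}{2\sum_jv_j^{1-t}} .$$
By Lemma 1.1(i), $\sum_j v_j^{1-t}\le m^t(\sum_jv_j)^{1-t}\le2e^2<15$. ∎

For $p\in J$ define
$$E(p)=\sum_j|r_j(p)|^p\ln|r_j(p)|,\qquad \Psi(p)=13L^2(p-1)-E(p).$$
Lemma 1.1 shows that
$$0\le\Psi(p)\le20L.\tag{2.1}$$

**LEMMA 2.2.** *For $p<\tilde p$ in $J$,*
$$\|r(\tilde p)-r(p)\|_1^2\le30\,\frac{\tilde p-p}{\tilde p+p-2}\,\big(\Psi(\tilde p)-\Psi(p)\big).\tag{2.2}$$
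*In particular, $\Psi$ is nondecreasing.*

*Proof.* Let $r,\tilde r$ be as before. By Lemma 1.1, the second derivatives of $\sigma\mapsto F_\sigma(r)$ and $\sigma\mapsto F_\sigma(\tilde r)$ lie in $[0,13L^2]$ for $\sigma\ge1$. Hence
$$F_{\tilde p}(r)-F_p(r)\le(\tilde p-p)E(p)+\tfrac{13}2L^2(\tilde p-p)^2,$$
$$F_p(\tilde r)-F_{\tilde p}(\tilde r)\le-(\tilde p-p)E(\tilde p)+\tfrac{13}2L^2(\tilde p-p)^2 .$$
The right-hand sides add up to $(\tilde p-p)(\Psi(\tilde p)-\Psi(p))$. By Lemma 2.1, applied in both orders, the left-hand sides add up to at least $(p+\tilde p-2)\|\tilde r-r\|_1^2/30$. ∎

**THEOREM 2.3.** *We have $V_2(m,n)^2\le600L$, and $V_s(m,n)\le25L^{1/s}$ for $s\ge2$. If $p_0<\dots<p_K$ lie in $J$ and $\|r(p_i)-r(p_{i-1})\|_1\ge\delta w>0$ for all $i$, then*
$$K\le600L/\delta^2.\tag{2.3}$$

*Proof.* The fraction in (2.2) is less than 1. Summing (2.2) and using (2.1) gives the bound for $V_2$, and with it (2.3). Every increment has norm at most $2e$, so $V_s^s\le(2e)^{s-2}\,600L\le25^sL$. ∎

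By Cauchy's criterion, (2.3) contains the existence of $\lim_{p\to1}x(p)$.

## 3. AN UPPER BOUND FOR THE LENGTH

We show next that $\Psi(1+t)$ is almost constant unless $t$ is near one of at most $M$ scales.

By linear programming duality (see [5, (2.8)]) there is a vector $u$ with $A'u=0$, $\|u\|_\infty\le1$, and $y'u=-1$. Every residual $r=Ax-y$ satisfies $u'r=1$. Thus $\|r\|_1-1$ is the sum of the nonnegative numbers $|r_j|-u_jr_j$. If $\mu(r)$ is the largest of them, then
$$0\le\mu(r)\le\|r\|_1-1\le m\mu(r).\tag{3.1}$$
Consequently
$$T=\{(x,g)\in\mathbb R^{n+1}\mid\mu(Ax-y)\le g\le1/m\}$$
is a polytope of dimension $n+1$ with at most $2m+1$ facets, and $\|Ax-y\|_1\le2$ on $T$.

The upper bound theorem [10] implies that a polytope of dimension $d$ with at most $k$ facets has at most $2\binom{k}{\lfloor d/2\rfloor}$ vertices. So $T$ has at most $M$ vertices. Their last coordinates will be called *heights*. The smallest height is 0 and the largest is $1/m$.

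**LEMMA 3.1.** *If $a<b$ are consecutive heights, there is a number $\eta$ such that*
$$|\Psi(1+t)+\eta|\le Cm\big(a/t+\sqrt{t/b}\,\big)\qquad\text{for }0<t\le b/m .$$

*Proof.* Let $\hat r$ minimize $H$ on the compact set of residuals with $\mu\le a$. Put $\eta=H(\hat r)$ and $r=r(1+t)$. For $0\le\sigma\le2$ we have $0\le\sigma^{1+t}-\sigma-t\sigma\ln\sigma\le Ct^2$. Together with (3.1) this gives
$$1+tH(r)\le F_{1+t}(r)\le F_{1+t}(\hat r)\le1+ma+t\eta+Cmt^2 ,$$
and so $H(r)\le\eta+ma/t+Cmt$.

For the opposite estimate, note that $\mu(r)\le m^t-1\le mt\le b$. Hence $(x(1+t),\mu(r))$ is a convex combination of vertices of $T$, in which the vertices of height at least $b$ have total weight at most $mt/b$. Replace these vertices by one of height 0. We obtain a residual $\tilde r$ with $\mu(\tilde r)\le a$ and $\|r-\tilde r\|_1\le4mt/b$. Since $\sigma\ln\sigma$ is Hölder continuous with exponent $1/2$ on $[0,2]$,
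$$H(r)\ge H(\tilde r)-C\sum_j|r_j-\tilde r_j|^{1/2}\ge\eta-Cm\sqrt{t/b}.$$

Finally, $0\le E(1+t)-H(r)\le13L^2t$ by Lemma 1.1, so that $|\Psi(1+t)+H(r)|\le13L^2t\le Cmt$. As $t\le\sqrt{t/b}$, the lemma follows. ∎

**THEOREM 3.2.** *For $1\le s\le2$ we have $V_s(m,n)\le C\sqrt L\,(M\ln M)^{1/s-1/2}$.*

*Proof.* Divide $(0,1/L]$ into the intervals $[t,2t]$ with $t=2^{-k}/L$, $k\ge1$, and put $\Delta_t=\Psi(1+2t)-\Psi(1+t)$. By (2.2) and the Cauchy–Schwarz inequality, the part of the path with $t\le p-1\le2t$ has length at most $\sqrt{15\Delta_t}$.

Let $Q=M^6$, and note that $M\ge m$. Call $[t,2t]$ *quiet* if $Qa\le t$ and $2t\le b/Q$ for some consecutive heights $a<b$. For such an interval Lemma 3.1 gives
$$\sqrt{\Delta_t}\le C\sqrt m\,\big((a/t)^{1/2}+(t/b)^{1/4}\big).$$
Summing two geometric series, we see that the quiet intervals of one pair $a,b$ contribute at most $C\sqrt m\,Q^{-1/4}\le C/M$ to the length. All quiet intervals together contribute at most $C$.

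Since $Q/m\ge1$, every other interval meets $[g/Q,Qg]$ for some positive height $g$. There are at most $CM\ln M$ such intervals. By (2.1) and the Cauchy–Schwarz inequality they contribute at most $C\sqrt{LM\ln M}$. This settles the case $s=1$. The general case follows from Theorem 2.3 and Hölder's inequality, which gives $V_s^s\le V_1^{2-s}V_2^{2s-2}$. ∎

## 4. EXISTENCE OF OSCILLATING PATHS

We drop the normalization $w=1$ and write $x=(\xi,\zeta,x_3,\dots,x_n)'$. Our first aim is to imitate a polyhedral minimization problem by an $L_p$ problem with $p$ near 1.

Let $f_0,f_1,\dots,f_k$ be affine functions on $\mathbb R^n$, let $I\subset\{1,\dots,k\}$, and put
$$P=\{x\mid f_l(x)\le0\text{ for }l\in I\},\qquad\gamma(x)=\sum_{l\ge1,\ l\notin I}\max(f_l(x),0).$$
Suppose that $P$ is nonempty and bounded, and that $0\le\xi,\zeta\le1$ on $P$. Choose a closed ball $U$ containing $P$ in its interior, and a number $R$ such that $f_l+R\ge0$ on $U$ for all $l$.

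For $\varepsilon>0$ let $\varepsilon_l=\sqrt\varepsilon$ if $l\in I$, and $\varepsilon_l=\varepsilon$ otherwise. Given an integer $\nu\ge1$, we define $A$ and $y$ by listing the $m=\nu+k+5$ components of $Ax-y$:
$$\begin{gathered}\xi,\qquad1-\xi,\qquad1-\zeta,\qquad\zeta/\nu\quad(\nu\text{ times}),\\
\tfrac12\varepsilon_lf_l(x)\quad(1\le l\le k),\qquad\tfrac12\sum_{l=1}^k\varepsilon_l(f_l(x)+R),\qquad\varepsilon^2f_0(x).\end{gathered}\tag{4.1}$$
The matrix $A$ has rank $n$ because $P$ is nonempty and bounded. The first line of (4.1) shows that $w\ge2$. Finally let
$$h(\xi,\zeta)=\varphi(\xi)+\varphi(\zeta)-|\zeta|\ln\nu,\qquad\varphi(\sigma)=|\sigma|\ln|\sigma|+|1-\sigma|\ln|1-\sigma| .$$
This function is continuous, and it is convex on the unit square.

**LEMMA 4.1.** *Fix $\tau>0$, and let $\varepsilon\to0$ in (4.1). Then $w\to2$, the solution $x(1+\varepsilon\tau)$ eventually lies in $U$, and each of its cluster points minimizes $h+\gamma/\tau$ on $P$.*

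*Proof.* We use the identity $|f|+f=2\max(f,0)$. With $\kappa=2+\frac12R\sum_l\varepsilon_l$, the residual $r=Ax-y$ satisfies, uniformly on $U$,
$$\|r\|_1=\kappa+\pi_\varepsilon(x)+\varepsilon\gamma(x)+O(\varepsilon^2),$$
where
$$\pi_\varepsilon(x)=2\operatorname{dist}(\xi,[0,1])+2\operatorname{dist}(\zeta,[0,1])+\sqrt\varepsilon\sum_{l\in I}\max(f_l(x),0).$$
Since $\pi_\varepsilon$ vanishes on $P$, we get $w\to2$.

Also uniformly on $U$, we have $H(r)=h(\xi,\zeta)+o(1)$ and $F_{1+\varepsilon\tau}(r)=\|r\|_1+\varepsilon\tau H(r)+O(\varepsilon^2)$. Therefore
$$\frac{F_{1+\varepsilon\tau}(r)-\kappa}{\varepsilon\tau}=h(\xi,\zeta)+\frac{\gamma(x)}\tau+\frac{\pi_\varepsilon(x)}{\varepsilon\tau}+o(1).\tag{4.2}$$
Let $x_\varepsilon$ minimize the left-hand side on $U$. The minimum is at most $\min_P(h+\gamma/\tau)+o(1)$. Hence $\pi_\varepsilon(x_\varepsilon)=O(\varepsilon)$, and every cluster point of $x_\varepsilon$ belongs to $P$. As $\pi_\varepsilon\ge0$, every cluster point also minimizes $h+\gamma/\tau$ on $P$. In particular $x_\varepsilon$ is interior to $U$ for small $\varepsilon$, and convexity gives $x_\varepsilon=x(1+\varepsilon\tau)$. ∎

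We now combine this lemma with the system of inequalities constructed in the Appendix.

**THEOREM 4.2.** *Let $n\ge2$, $m\ge16n$, and $0<\delta\le1/8$. Let $K$ be an integer such that*
$$1\le K<N,\qquad K\le L/(200\delta^2).$$
*For every $\bar p>1$ there are data $A,y$ of size $m\times n$, and exponents $1<p_0<\dots<p_K<\bar p$, such that*
$$\|r(p_i)-r(p_{i-1})\|_1\ge\delta w,\qquad i=1,\dots,K.$$

*Proof.* Put $B=2\lfloor m/(16n)\rfloor$ and $d=\lfloor(n+2)/4\rfloor$, so that $N=B^d$ and $4d-2\le n$. Take the system of Lemma A.1, with a large parameter $\theta$. Identify its $4d-4$ auxiliary variables with some of $x_3,\dots,x_n$, and substitute
$$W=1,\qquad X^\pm=8K\Big(\zeta-\frac14\Big)\pm\frac{\xi-1/2}{2\delta}.\tag{4.3}$$
The inequalities that contain $Z$ take the form $f_l(x)\le Z$, and these $f_l$ define $\gamma$. The remaining inequalities, together with
$$0\le\xi,\zeta\le1,\qquad0\le x_j\le\rho\quad(j\ge3),$$
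define $P$. Here $\rho$ exceeds all coordinates of the solutions in Lemma A.1(1).

The number of functions is $k=(4d-2)B+2n\le2nB$, so that $k+5\le4nB\le m/2$. We take $\nu=m-k-5$. Since $m\ge32$,
$$\ln\nu\ge\ln(m/2)\ge\tfrac45L\ge160K\delta^2.\tag{4.4}$$
For use in Section 5 we put $f_0=\xi-\frac12-\delta$.

For $0\le i\le K$ let
$$\xi_i=\tfrac12+2\delta\chi_i,\qquad\zeta_i=\tfrac14+\frac i{4K},\qquad\tau_i=\theta^{\alpha_i+1/2},$$
with $\chi_i$ and $\alpha_i$ as in the Appendix. At $(\xi_i,\zeta_i)$, formula (4.3) gives $X^\pm=\beta_i^\pm$. By Lemma A.1(1), $P$ contains a point with these first two coordinates at which $\gamma\le k\theta^{\alpha_i}$. Every minimizer $x$ of $h+\gamma/\tau_i$ on $P$ therefore satisfies
$$h(\xi,\zeta)+\gamma(x)/\tau_i\le h(\xi_i,\zeta_i)+k\theta^{-1/2}.\tag{4.5}$$

In the following estimates the implied constants do not depend on $\theta$ or on the minimizer. As $h$ is bounded on the unit square, (4.5) shows that $\gamma(x)=O(\tau_i)$. The point $x$, together with $Z=\gamma(x)$, is an admissible solution of the system. Since $i<N$ and $\alpha_{i+1}\ge\alpha_i+1$, Lemma A.1(2) yields $X^\pm\le\beta_i^\pm+O(\theta^{-1/2})$. These two inequalities say that
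$$\zeta_i-\zeta\ge\frac{|\xi-\xi_i|}{16K\delta}-O(\theta^{-1/2}).\tag{4.6}$$

At $(\xi_i,\zeta_i)$ the partial derivatives of $h$ satisfy
$$0\le h_\xi\le\ln\frac{1+4\delta}{1-4\delta}\le8\delta\ln3<9\delta,\qquad-h_\zeta\ge\ln\nu\ge160K\delta^2 .$$
Here we used $\delta\le1/8$, $\zeta_i\le1/2$, and (4.4). Convexity of $h$ and (4.6) now give
$$h(\xi,\zeta)-h(\xi_i,\zeta_i)\ge(10\delta-9\delta)|\xi-\xi_i|-O(\theta^{-1/2}).$$
Comparing this with (4.5), we obtain $|\xi-\xi_i|=O(\theta^{-1/2})$.

Fix $\theta$ so large that $|\xi-\xi_i|\le\delta/8$ for all $i$ and all corresponding minimizers. Take the data (4.1) and $p_i=1+\varepsilon\tau_i$. By Lemma 4.1, for all sufficiently small $\varepsilon$ we have $p_K<\bar p$, $w\le3$, and
$$|\xi(p_i)-\xi_i|\le\delta/4,\qquad i=0,\dots,K,\tag{4.7}$$
where $\xi(p)$ is the first coordinate of $x(p)$. Each of the first two residuals thus changes by at least $3\delta/2$ between $p_{i-1}$ and $p_i$. Hence $\|r(p_i)-r(p_{i-1})\|_1\ge3\delta\ge\delta w$. ∎

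For these $m$ and $n$, the bound (2.3) is therefore sharp up to a constant factor whenever $\delta\le1/8$ and $1\le L/(200\delta^2)<N$. The results announced in the Introduction follow.

**THEOREM 4.3.** *Let $n\ge2$ and $m\ge16n$. Then (1.2) holds for all $s\ge2$, and (1.3) holds for all $1\le s\le2$. The lower bounds remain true if $J$ is replaced by any smaller interval $(1,\bar p)$.*

*Proof.* The upper bounds are Theorems 2.3 and 3.2. With $B$ and $d$ as above we have $B\ge\max(2,m/(16n))$ and $d\ge n/5$. Thus $N\ge Bd\ge m/80$, and
$$N-1\ge N/2\ge L/160 .$$
For (1.2), apply Theorem 4.2 with $K=\lceil L/160\rceil\le L$ and $\delta=1/15$. For (1.3), apply it with $K=N-1$ and $\delta=\frac1{120}\sqrt{L/K}<1/8$. In both cases the assertion follows from $V_s\ge\delta K^{1/s}$. ∎

## 5. REMARKS AND SPECIAL CASES

For $n\ge2$ and $m\ge16n$ we have $m/n\le16B\le B^5$. Hence $N\ge(m/n)^{n/25}$, while $M\le2(3em/n)^n$. It follows from (1.3) that
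$$c\sqrt L\,(m/n)^{cn(2-s)}\le V_s(m,n)\le C\sqrt L\,(m/n)^{Cn(2-s)},\qquad1\le s\le2 .$$
For two unknowns the power of $m$ is determined exactly. In particular,
$$c\sqrt{m\ln m}\le V_1(m,2)\le C\sqrt m\,\ln m\qquad(m\ge32).$$
For fixed $n\ge3$ and $s<2$ the two powers of $m$ in (1.3) differ, and we do not know the correct one. Our lower bounds do not cover $n=1$.

The dual solutions in [5] are given by
$$u_j(q)=p\,|r_j(p)|^{p-1}\operatorname{sgn}r_j(p),\qquad1/p+1/q=1 .$$
They converge as $q\to\infty$ [5, Theorem 3.3]. The next proof shows that they can make exponentially many swings of nearly full size, and that Descloux's theorem has no refinement like (2.3).

**COROLLARY 5.1.** *Let $n\ge2$, $m\ge16n$, $\eta>0$, and $\bar q>1$. There is a linear approximation problem with $m$ equations, $m-n-1$ unknowns, and Chebyshev error 1, which has the following property. For some $q_0>\dots>q_{N-1}>\bar q$, the last residual of the best $L_{q_i}$ approximation differs from $(-1)^{i+1}$ by less than $\eta$.*

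*Proof.* Use the construction of Theorem 4.2 with $K=N-1$ and a sufficiently small $\delta$. Let $q_i$ be conjugate to $p_i$, and let $\varepsilon\to0$. By (4.7), $f_0(x(p_i))$ has the sign $(-1)^{i+1}$ and modulus between $\delta/2$ and $2\delta$. Since $(\varepsilon^2)^{\varepsilon\tau_i}\to1$, we obtain $u_m(q_i)\to(-1)^{i+1}$.

The affine set $\{u\mid A'u=0,\ y'u=-w\}$ has dimension $m-n-1$, and by duality the least $L_\infty$ norm on it is 1. By [5, Lemma 3.2], its element of least $L_q$ norm is $wu(q)/(-y'u(q))$. Now $-y'u(q)=p\|r(p)\|_p^p$, which lies between $pm^{1-p}w^p$ and $pw^p$. As $p_i\to1$ and $w\to2$, the factor $w/(-y'u(q_i))$ tends to 1. For small $\varepsilon$, a parametrization of the affine set is the required problem. ∎

Finally, exponentially long paths require data with very many digits. If the entries of $A$ and $y$ are integers of modulus at most $\Gamma$, then
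$$V_1(A,y)\le Cn\ln(m\Gamma).\tag{5.1}$$
To see this, choose the vector $u$ of Section 3 as a vertex of the dual feasible set. Its components have a common denominator at most $(n\Gamma)^n$. Cramer's rule and the bound $w\le m\Gamma$ then show that the least positive height $b$ of the normalized problem satisfies $\ln(1/b)\le Cn^2\ln(m\Gamma)$. In the proof of Theorem 3.2 all intervals with $2t\le b/Q$ are quiet. The length is therefore at most $C\sqrt{L\ln(Q/b)}$, which implies (5.1).

## APPENDIX

Let $\chi_i=0$ for even $i$ and $\chi_i=1$ for odd $i$, and put $\beta_i^\pm=2i\pm\chi_i$. Both sequences $\beta_i^\pm$ start at 0 and increase in steps of 1 or 3.

We consider homogeneous linear inequalities in $W,Z,X^+,X^-$ and some auxiliary variables. A solution is called *admissible* if $W$, $Z$, and the auxiliary variables are nonnegative. A formula containing $\pm$ stands for two formulas.

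**LEMMA A.1.** *Let $B\ge2$ be even, $d\ge1$, and $N=B^d$. There are integers $0=\alpha_0<\alpha_1<\dots<\alpha_N$ and a number $D>0$ with the following property. For every $\theta\ge2N$ there is a system of $(4d-2)B$ inequalities, with $4d-4$ auxiliary variables, such that:*

(1) *for $0\le i\le N$ there is an admissible solution with $W=1$, $Z=\theta^{\alpha_i}$, and $X^\pm=\beta_i^\pm$;*

(2) *every admissible solution satisfies*
$$X^\pm\le(\beta_i^\pm+D/\theta)\,W+D\theta^{-\alpha_{i+1}}Z,\qquad0\le i<N;$$

(3) *every inequality that contains $Z$ can be written as $f\le Z$, where $f$ is a linear form in the other variables.*

*Proof.* For $d=1$ take $\alpha_i=i$, $D=3$, and the system
$$X^\pm\le\beta_l^\pm W+3\theta^{-l-1}Z,\qquad0\le l<B.$$
Properties (2) and (3) are immediate. The point in (1) satisfies the inequalities with $l\ge i$ by monotonicity, those with $l=i-1$ because the steps are at most 3, and those with $l\le i-2$ because $\theta\ge2B\ge\beta_i^\pm$.

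Suppose that the lemma holds for $d$, and let $\theta\ge2BN$. Rename the four main variables of the old system $\bar W,\bar Z,\bar X^\pm$, and regard them as auxiliary. Put $\Lambda=\theta^{\alpha_N}$, and add the $4B$ inequalities
$$\bar Z\le\Lambda^lW+\Lambda^{-l}Z,\tag{A.1}$$
$$\bar W\le\Lambda^lW+\Lambda^{-l-1}Z,\tag{A.2}$$
$$X^\pm\le2lNW+\Lambda^{-l}\bar X^\pm,\tag{A.3}$$
where $0\le l<B$. Their effect is to use the old system $B$ times as $Z$ grows, each time on a larger scale. Property (3) is clear. The new exponents are $\tilde\alpha_0=0$ and
$$\tilde\alpha_{jN+i}=2j\alpha_N+\alpha_i,\qquad0\le j<B,\quad1\le i\le N,$$
and they increase strictly. Since $N$ is even, $\beta^\pm_{jN+i}=2jN+\beta_i^\pm$.

We verify (1). For the index 0, take $W=Z=1$ and let all other variables vanish. For the index $jN+i$ with $1\le i\le N$, multiply the old solution of index $i$ by $\Lambda^j$, so that
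$$\bar W=\Lambda^j,\qquad\bar Z=\Lambda^j\theta^{\alpha_i},\qquad\bar X^\pm=\Lambda^j\beta_i^\pm,$$
and put
$$W=1,\qquad Z=\Lambda^{2j}\theta^{\alpha_i},\qquad X^\pm=2jN+\beta_i^\pm .$$
Note that $1\le\theta^{\alpha_i}\le\Lambda$ and $1\le\beta_i^\pm\le2N$. In (A.1), the first term on the right is at least $\bar Z$ if $l>j$, and the second is at least $\bar Z$ if $l\le j$. In (A.2), the first term is at least $\bar W$ if $l\ge j$, and the second is at least $\bar W$ if $l<j$. In (A.3) equality holds for $l=j$. For $l>j$ its first term is at least $2(j+1)N\ge X^\pm$, and for $l<j$ its second term is at least $\Lambda\ge2BN\ge X^\pm$.

To verify (2), write the index as $jN+i$ with $0\le j<B$ and $0\le i<N$. Combining the old property (2) with (A.1)–(A.3) for $l=j$, we get
$$X^\pm\le2jNW+(\beta_i^\pm+D/\theta)(W+\Lambda^{-2j-1}Z)+D\theta^{-\alpha_{i+1}}(W+\Lambda^{-2j}Z).$$
Since $\Lambda^{-1}\le\theta^{-\alpha_{i+1}}\le\theta^{-1}$, it follows that
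$$X^\pm\le(\beta^\pm_{jN+i}+2D/\theta)\,W+(2N+2D)\,\theta^{-\tilde\alpha_{jN+i+1}}Z .$$
This is (2) for $d+1$, with $2N+2D$ in place of $D$. ∎

## REFERENCES

1. X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, Log-barrier interior point methods are not strongly polynomial, *SIAM J. Appl. Algebra Geom.* **2** (2018), 140–178.
2. J. Bolte and E. Pauwels, Curiosities and counterexamples in smooth convex optimization, *Math. Program.* **195** (2022), 553–603.
3. J. Descloux, Approximations in $L^p$ and Chebyshev approximations, *J. SIAM* **11** (1963), 1017–1026.
4. A. G. Egger and G. D. Taylor, Rate of convergence of the discrete Pólya-1 algorithm, *J. Approx. Theory* **75** (1993), 312–324.
5. J. Fischer, The convergence of the best discrete linear $L_p$ approximation as $p\to1$, *J. Approx. Theory* **39** (1983), 374–385.
6. B. Gärtner, M. Jaggi, and C. Maria, An exponential lower bound on the complexity of regularization paths, *J. Comput. Geom.* **3** (2012), 168–195; arXiv:0903.4817.
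7. D. Landers and L. Rogge, Natural choice of $L_1$-approximants, *J. Approx. Theory* **33** (1981), 268–280.
8. D. Lépingle, La variation d'ordre $p$ des semi-martingales, *Z. Wahrsch. Verw. Gebiete* **36** (1976), 295–316.
9. J. Mairal and B. Yu, Complexity analysis of the Lasso regularization path, *in* "Proceedings of the 29th International Conference on Machine Learning," 2012; arXiv:1205.0079.
10. P. McMullen, The maximum numbers of faces of a convex polytope, *Mathematika* **17** (1970), 179–184.
11. D. Torralba, "Convergence épigraphique et changements d'échelle en analyse variationnelle et optimisation," Thesis, Université Montpellier II, 1996.
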